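# The Average-Case Complexity of Testing and Replaying Message-Passing Concurrency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency testing asks whether the thread-local logs of a concurrent program can be interleaved into a valid execution. For FIFO channels the problem is NP-complete, even when the log names the send that each receive observes. Yet checkers do well on logs of actual runs, and the known reductions say nothing about such logs.

We show that some randomly scheduled programs have hard logs if and only if one-way functions exist. Assuming that they exist, we construct two deadlock-free programs whose logs no efficient algorithm can interleave, except with negligible probability. The first has polynomially many threads and channels of capacity 1, and is hard under every efficient scheduler that resolves races with bounded bias. The second has three threads and seven channels, and is hard under every efficient scheduler that resolves races without bias. For any fixed $\epsilon>0$, both can be made to stay hard when an efficient recorder sees the whole run of $n$ events and adds $n^{1-\epsilon}$ bits to the log. In variants of both programs, swapping one pair of messages makes the log inconsistent, but no efficient test notices. Conversely, without one-way functions, every polynomial-time program and scheduler can be replayed from logs alone, with high probability and for infinitely many sizes. Finally, when timestamps separate the consecutive events of each thread, we check consistency with them in $O(n^3)$ time, for any topology and any positive capacities.

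## 1 Introduction

Many analyses of concurrent programs start from a partial record of an execution. Each thread can cheaply log its own operations, whereas logging their global order requires synchronization. The missing order is therefore computed afterwards. This task, *consistency testing*, underlies the validation of memory systems [10], the dynamic analysis of Go programs [31], and replay debuggers that search for a schedule offline [3, 15, 26].

Shi, Møldrup, Mathur and Pavlogiannis [29] recently mapped the worst-case complexity of this task for channels. Their problem VCh-rf takes the events of each thread and a reads-from relation, and asks for an interleaving that respects FIFO order and channel capacities. They proved it NP-complete when all capacities are 1, and also with three threads and five channels. Their experiments are much more encouraging. Their checker solves 96 of 103 instances logged from Go programs, and 100 of 103 instances obtained by mutating these logs. Similar success has been reported for shared memory [33].

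A natural explanation is that hard instances are artifacts of reductions, and that running a program does not produce them. This raises the question that we study: *can the log of a randomly scheduled run be hard to check, and if so, how much more must be recorded?*

NP-hardness does not answer this question. If the instance built by a reduction is run as a program, a random schedule has no reason to reproduce its reads-from relation. Planting a solution does not work either, because everything that any thread ever knows appears in the log. A hard program must compute on a secret that none of its threads knows. To our knowledge, all earlier lower bounds for consistency testing concern the worst case.

### 1.1 Motivating Example

Two threads, with `id` equal to 0 and 1, run the following code. Channel `l` has capacity 1 and acts as a lock. Channel `d` has capacity 2.

```go
l <- 0;  d <- id;   <-l    // first race
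barrier()
l <- 0;  v := <-d;  <-l    // second race
```

**What the log hides.** Let $\rho_1$ and $\rho_2$ be the winners of the two races. Each thread always receives its own message on `l`, so these events reveal nothing. On `d`, thread 0 receives the value $\rho_1\oplus\rho_2$. Thus the channel stores a decision of the scheduler, and the log reveals a relation between two decisions without revealing either.

**From one relation to a circuit.** We extend this effect to arbitrary computations. The scheduler unwittingly picks a string $x$, and the log reveals only $C(x)$, for a circuit $C$ of our choice. Every valid interleaving of the log exhibits a preimage of $C(x)$.

### 1.2 The average-case problem: Two variants

We fix a program and a randomized scheduler, run the program, and take its log. The log contains all events, values, reads-from edges and coin tosses of the threads. Section 2 gives the formal definitions.

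- In the *replay* problem, the task is to find any interleaving that is consistent with the log. In a *$b$-bit replay scheme*, a recorder first sees the entire run and adds $b$ bits of its choice to the log.
- In the *mutation* problem, the task is to tell the log from a copy in which two receives have exchanged their sends. This is the kind of mutation used in the experiments of [29].

A scheduler is *$\theta$-noisy* if two threads that race to send on a channel have chances within a factor $1/\theta$ of each other. It is *unbiased* if $\theta=1$. In all other respects it may be adaptive and adversarial. Programs, schedulers, recorders and replayers all run in polynomial time.

### 1.3 Summary of Results

Table 1 lists our results. We write $n$, $t$ and $m$ for the numbers of events, threads and channels, and $k$ for the largest capacity.

**Table 1.** (†) holds for suitable programs if one-way functions exist. (‡) holds for infinitely many sizes if they do not.

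| Reference | Variant | Result |
|---|---|---|
| Theorem 1.1 | $k=1$, noisy scheduler | Replay needs more than $n^{1-\epsilon}$ extra bits (†) |
| Theorem 1.2 | $t=3$, $m=7$, unbiased scheduler | Replay needs more than $n^{1-\epsilon}$ extra bits (†) |
| Theorem 1.3 | Either shape, unbiased scheduler | One mutation is undetectable (†) |
| Theorem 1.4 | Any program and scheduler | Replay needs no extra bits (‡) |
| Theorem 1.5 | Separating timestamps | $O(n^3)$ in the worst case |

Our first result needs only a little randomness from the scheduler.

**Theorem 1.1.** *Assume that one-way functions exist. For every $\epsilon>0$ there is a deadlock-free program, with polynomially many threads and all channels of capacity 1, with the following property. For every constant $\theta>0$ and every $\theta$-noisy scheduler, every $n^{1-\epsilon}$-bit replay scheme succeeds with negligible probability.*

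Storing the whole schedule takes $n\lceil\log_2 t\rceil$ bits, so the exponent is optimal. The theorem also covers vector clocks and any other data that threads attach to messages, since such data can be recomputed from the log.

For shared registers, consistency with reads-from takes polynomial time when the number of threads is fixed. Channels behave differently, even on random runs.

**Theorem 1.2.** *Assume that one-way functions exist. For every $\epsilon>0$ there is a deadlock-free program with three threads, four channels of capacity 1 and three unbounded channels such that, under every unbiased scheduler, every $n^{1-\epsilon}$-bit replay scheme succeeds with negligible probability. This holds although the log confines each event to 26 consecutive positions of the run.*

Three threads are necessary for these capacities, as the case of two threads takes quadratic time [29]. The next theorem concerns the decision problem itself.

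**Theorem 1.3.** *Assume that one-way functions exist. For each of the two shapes above, there are a program and an efficiently computable choice of one mutation such that, under every unbiased scheduler:*

1. *the mutated log is inconsistent, except with negligible probability, and*
2. *the mutated log is computationally indistinguishable from the original log.*

Thus a faulty channel can misdeliver one pair of messages, so that the log proves the fault and yet no efficient test detects it. The assumption in these theorems cannot be weakened.

**Theorem 1.4.** *Assume that one-way functions do not exist. For every program, scheduler and polynomial $p$, some 0-bit replay scheme succeeds with probability at least $1-1/p(\lambda)$ for infinitely many values of the size parameter $\lambda$. Consequently, the conclusion of each of Theorems 1.1–1.3 is equivalent to the existence of one-way functions.*

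Finally, we identify information that does suffice. Suppose that each thread reads a common clock before and after each operation, which gives every event a time window. The timestamps are *separating* if the window of each event ends before that of the next event of its thread begins.

**Theorem 1.5.** *Given a VCh-rf instance with separating timestamps, one can find a valid interleaving that agrees with the timestamps, or report that none exists, in $O(n^3)$ time. This holds for any numbers of threads and channels and any positive capacities.*

Some condition on the windows is needed, since by Theorem 1.2 overlapping windows of 26 steps do not help.

The hard programs are specially designed, and we make no claim about typical Go programs. Our results show that, if one-way functions exist, random scheduling alone cannot explain why checking is easy in practice.

**Outline.** Section 2 fixes the model. Section 3 gives the algorithms behind Theorems 1.4 and 1.5, and Section 4 the constructions behind Theorems 1.1–1.3. All lemmas are proved in the appendix.

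## 2 Preliminaries

### 2.1 Events and executions

**Channels and executions.** We use the asynchronous channels of [29]. A channel $c$ is a FIFO queue with a capacity $\mathsf{cap}(c)\ge1$, possibly unbounded. An event is a send $\mathsf{snd}(c,v)$ or a receive $\mathsf{rcv}(c,v)$, identified by its thread and its index in that thread. We omit values that play no role. An *execution* is a sequence of events in which no send finds its channel full, and each receive removes the oldest message of its channel and carries its value. The *program order* $\mathsf{po}$ orders the events of each thread. The *reads-from* relation $\mathsf{rf}$ matches the $i$-th send on each channel with the $i$-th receive.

**Consistency.** A VCh-rf instance consists of a set of events together with $\mathsf{po}$, $\mathsf{cap}$ and $\mathsf{rf}$. A *concretization* is an execution with these events and relations, and the instance is *consistent* if it has one. A *mutation* exchanges the sends, and hence the values, of two receives on one channel.

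### 2.2 Programs, schedulers and replay

**Programs.** A *program* is a family of systems indexed by a size parameter $\lambda$. The next operation of a thread depends only on the values it has received and the coins it has tossed. The threads, channels and next operations are computable in time polynomial in $\lambda$, and executions have polynomial length. A thread is *enabled* if its next operation can be performed. A *run* is an execution of the program after which no thread is enabled. The program is *deadlock-free* if all threads terminate in every run.

The *log* of a run is its VCh-rf instance together with all coins of the threads. Every concretization of the log is again a run with these coins, because each thread receives the same values.

**Schedulers.** An algorithm is *efficient* if it is randomized and runs in time polynomial in $\lambda$. It may draw uniformly from finite ranges, which fair coins simulate with exponentially small error. A *scheduler* is an efficient algorithm that sees the run so far, including past coins, and picks an enabled thread. It is *$\theta$-noisy*, for $0<\theta\le1$, if the following holds conditioned on any run so far: whenever two enabled threads are about to send on the same channel, each is picked with at least $\theta$ times the probability of the other. For example, picking an enabled thread uniformly is unbiased.

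**Replay schemes.** A *$b$-bit replay scheme* consists of two efficient algorithms, which may depend on the program and the scheduler. The *recorder* maps a run, with its coins, to a string of at most $b$ bits. The *replayer* receives this string and the log. The scheme *succeeds* if the replayer outputs a concretization of the log.

### 2.3 One-way functions

A function of $\lambda$ is *negligible* if it is $\lambda^{-\omega(1)}$. A polynomial-time function $f$ is *one-way* if every efficient algorithm, given $f(w)$ for a uniform $w\in\{0,1\}^\lambda$, finds a preimage with negligible probability. Two distributions are *computationally indistinguishable* if the acceptance probabilities of every efficient algorithm on them differ negligibly. We use three standard results.

**Fact 1** (Yao; see [11, §2.3]). If one-way functions do not exist, then for every polynomial-time $f$ and polynomial $p$, some efficient algorithm inverts $f$ with probability at least $1-1/p(N)$ for infinitely many input lengths $N$.

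**Fact 2** (Naor and Yung [23], Rompel [27]). If one-way functions exist, there is a polynomial-time family $H_\kappa:\{0,1\}^{\lambda^2}\to\{0,1\}^\lambda$, with keys of polynomial length, with the following property. An efficient algorithm that first outputs $x$, and then receives a uniform key $\kappa$, finds $x'\ne x$ with $H_\kappa(x')=H_\kappa(x)$ with negligible probability.

**Fact 3** (Håstad et al. [13]). If one-way functions exist, there is a polynomial-time $\mathsf{PRG}:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ whose output on a uniform seed is computationally indistinguishable from uniform.

## 3 Algorithms for Replay

### 3.1 Replay without One-Way Functions

Theorem 1.4 is an instance of the familiar link between hard solved instances and one-way functions [16]. We may assume that $p$ is increasing. Let $q(\lambda)\ge\lambda$ be a strictly increasing polynomial that bounds the number of random bits used by the program and the scheduler. On a string of length $N$, the function $f$ takes the largest $\lambda$ with $q(\lambda)\le N$. It runs the program and the scheduler on the first $q(\lambda)$ bits, and outputs $1^N$ and the log.

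By Fact 1, some algorithm inverts $f$ with probability at least $1-1/(2p(N))$ for infinitely many $N$. The replayer calls it for every $N$ with $q(\lambda)\le N<q(\lambda+1)$, reruns the program on each returned string, and outputs a run with the given log. This proves the first claim.

This replayer contradicts the conclusions of Theorems 1.1 and 1.2. It also contradicts that of Theorem 1.3: accepting exactly when it returns a concretization distinguishes real logs from inconsistent ones.

### 3.2 VCh-rf with Timestamps

Each event $e$ now has a window $[\mathsf{lo}(e),\mathsf{hi}(e)]$, with $\mathsf{hi}(e)<\mathsf{lo}(f)$ for all $(e,f)\in\mathsf{po}$. A concretization is *timely* if its events can be given non-decreasing times within their windows. We assume that $\mathsf{rf}$ matches every receive with its own send, of the same channel and value, and reject otherwise.

As for linearizability [14], channels can be treated separately. The difficulty lies in meeting FIFO order and a capacity at once.

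**Placements.** Fix a channel of capacity $k$ with $N$ messages. Replace the endpoints of its windows by their ranks, and let $T$ exceed the largest rank by one. Give each unreceived message a dummy receive with window $[T,T]$. Message $i$ then has a rectangle $R_i=[a_i,b_i]\times[c_i,d_i]$, the product of its send and receive windows. A *placement* chooses integer points $(s_i,r_i)\in R_i$, with $s_i\le r_i$, such that

- **(P1)** the points form a chain in the coordinatewise order, and
- **(P2)** no $k+1$ messages satisfy $\max s_i<\min r_i$.

**Lemma 3.1.** *A timely concretization exists iff every channel has a placement. It can be obtained from the placements by sorting.*

**The staircase.** We can choose the chain in advance. Let $D$ be the set of integer points $(s,r)$ such that
$$r\le s,\qquad\text{or}\qquad s\ge b_i\ \text{ and }\ r\le c_i\ \text{ for some } i.$$
Define $D^\circ$ in the same way with strict inequalities, and let $\Gamma=(D\setminus D^\circ)\cap[1,T]^2$.

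**Lemma 3.2.** *$\Gamma$ is a chain, and its points satisfy $s\le r$. If a placement exists, then one exists with all its points on $\Gamma$.*

**Difference constraints.** List $\Gamma$ in increasing order as $(s(1),r(1)),\dots,(s(L),r(L))$, where $L\le2T$. The positions that lie in $R_i$ form an interval $J_i$, and we reject if one of these is empty. What remains is a variant of scheduling equal-length jobs [30], for which we adapt the formulation of Dürr and Hurand [9]. Take variables $z_0,\dots,z_L$ with $z_L-z_0\le N$, and for all $1\le p\le q\le L$ require
$$z_q-z_{p-1}\ge|\{i: J_i\subseteq[p,q]\}|,\qquad\qquad z_q-z_{p-1}\le k\ \ \text{ if } s(q)<r(p).$$

**Lemma 3.3.** *This system has an integer solution iff there is a placement on $\Gamma$. A solution yields a placement by bipartite matching.*

**Time complexity.** There are $O(N)$ variables and $O(N^2)$ difference constraints. Building them, solving them with Bellman–Ford, and computing the matching each take $O(N^3)$ time. Summing over the channels proves Theorem 1.5.

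## 4 The Hardness of Checking Random Executions

Section 4.1 reduces Theorems 1.1–1.3 to one task, the secret evaluation of a circuit. Sections 4.2 and 4.3 solve this task in two different ways.

### 4.1 Secret Evaluation

A *keyed circuit* $C$ has key inputs, secret inputs and two-input NAND gates. Its outputs are distinct gates. Fix a polynomial-time constructible family of keyed circuits and a polynomial $B=B(\lambda)$. For $\kappa=(\kappa_1,\dots,\kappa_B)$ and $x=(x_1,\dots,x_B)$, let
$$C^B(\kappa,x)=(C(\kappa_1,x_1),\dots,C(\kappa_B,x_B)).$$
We allow a program to *abort*, that is, to terminate early in a way that its log shows.

**Definition 4.1.** A program *secretly evaluates* $C^B$ under a scheduler if it aborts with negligible probability, and there is a polynomial-time function $\Lambda$ such that the following hold.

- **(S1)** The coins of a run are its *keys* $\kappa$. The run also has a *secret* $x$, where $x_j$ is computable in polynomial time from the part of the run before $\kappa_j$ is tossed. After an abort, the missing keys and secrets are taken to be uniform.
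- **(S2)** The secret, keys and log of a random run are distributed as $x$, $\kappa$ and $\Lambda(\kappa,C^B(\kappa,x),\omega)$. Here $x$, $\kappa$ and $\omega$ are independent, and $\omega$ is efficiently samplable.
- **(S3)** If $\Lambda(\kappa,y,\omega)$ shows no abort, then each of its concretizations is a run with keys $\kappa$ whose secret $x'$ satisfies $C^B(\kappa,x')=y$.
- **(S4)** Flipping the last bit of $y$ leaves $\Lambda(\kappa,y,\omega)$ unchanged if it shows an abort. Otherwise it applies one mutation, which can be located efficiently in the log.

Note that (S3) covers all interleavings, including those that the scheduler would never produce.

For replay, we evaluate a hash function. The argument is the one used for leakage-resilient one-way functions [4, 19].

**Lemma 4.2.** *Let $C$ compute the family $H$ of Fact 2. Suppose that a program secretly evaluates $C^B$ under a scheduler, and that $\Pr[x=a]\le2^{-3B\lambda}$ for every $a$ and all large $\lambda$. Then every $B$-bit replay scheme succeeds with negligible probability.*

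For mutations, we evaluate Naor's commitment [22] and output the committed bit last.

**Lemma 4.3.** *Let $C(\kappa,(s,b))=(\mathsf{PRG}(s)\oplus b\kappa,\ b)$, where $\kappa\in\{0,1\}^{3\lambda}$, $s\in\{0,1\}^\lambda$ and $b\in\{0,1\}$. If a program secretly evaluates $C^1$ with a uniform secret, then the mutation of (S4) has both properties of Theorem 1.3.*

**Locks and signals.** Following the atomicity gadget of [29], a *lock* $\ell$ is a channel of capacity 1. We write $\mathsf{acq}(\ell)$ for a send and $\mathsf{rel}(\ell)$ for a receive. Only the holder of a lock releases it, so each release reads from the preceding acquisition of its own thread. We let $\mathsf{pass}(\ell)=\mathsf{acq}(\ell)\cdot\mathsf{rel}(\ell)$. A *signal* is a channel of capacity 1 with a single send, written $\mathsf{post}$, and a single receive, written $\mathsf{wait}$. On locks and signals, $\mathsf{rf}$ does not depend on the schedule.

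### 4.2 Hardness with Channels of Capacity 1

**Overview.** Each node $u$ of the circuit $C^B$ has a lock $L_u$ and two threads $u^0,u^1$. The *value* of $u$ in a run is the bit $b$ such that $u^b$ acquires $L_u$ first. At a secret input, the scheduler decides this race. At a gate, the wrong thread is held back by a lock until the right one has won. The loser then performs all of its operations too, so the log does not show who waited.

**Ports.** Each gate has two *ports*, $X$ and $Y$, one for each incoming wire. A port $p$ is *fed* by the source of its wire. It has two threads $p^0,p^1$ and four locks $E_p,M_p,G_p^0,G_p^1$. Thread $p^b$ runs
$$\begin{aligned}&\mathsf{wait}(\mathit{start}_p^b)\cdot\mathsf{acq}(E_p)\cdot\mathsf{post}(\mathit{in}_p^b)\cdot\mathsf{acq}(M_p)\cdot\mathsf{acq}(G_p^b)\cdot\mathsf{rel}(E_p)\\&\quad\cdot\mathsf{wait}(\mathit{free}_p^b)\cdot W_p^b\cdot\mathsf{rel}(G_p^b)\cdot\mathsf{rel}(M_p).\end{aligned}$$
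Here $W_X^1=\mathsf{pass}(G_Y^1)$, and the other three sequences $W_p^b$ are empty. Once both threads have posted $\mathit{in}$, the earlier one must hold its guard lock $G_p^b$. Other threads can thus wait for the winner without learning who it is.

**Nodes.** Thread $u^b$ begins with an entry sequence that depends on the kind of node.

| Thread | Entry sequence |
|---|---|
| $u^b$, secret input | $\mathsf{acq}(L_u)$ |
| $u^b$, key input | $\mathsf{wait}(\mathit{go}_u^b)\cdot\mathsf{acq}(L_u)$ |
| $u^0$, gate | $\mathsf{wait}(\mathit{go}_u^0)\cdot\mathsf{pass}(G_X^0)\cdot\mathsf{pass}(G_Y^0)\cdot\mathsf{acq}(L_u)\cdot\mathsf{post}(\mathit{free}_Y^1)$ |
| $u^1$, gate | $\mathsf{wait}(\mathit{go}_u^1)\cdot\mathsf{post}(\mathit{free}_X^1)\cdot\mathsf{pass}(G_X^1)\cdot\mathsf{acq}(L_u)\cdot\mathsf{post}(\mathit{free}_X^0)\cdot\mathsf{post}(\mathit{free}_Y^0)$ |

Next, $u^b$ runs $\mathsf{post}(\mathit{start}_p^b)\cdot\mathsf{wait}(\mathit{in}_p^b)$ for each port $p$ fed by $u$. If $u$ is an output, $u^b$ then sends $b$ on a channel $\mathit{out}_u$ of capacity 1, from which a dedicated observer thread receives twice. Finally, $u^b$ runs $\mathsf{rel}(L_u)\cdot\mathsf{post}(\mathit{end}_u^b)$.

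**The master thread.** One more thread visits the nodes in the following order.

1. For each secret input $u$, it waits for $\mathit{end}_u^0$ and $\mathit{end}_u^1$.
2. For each key input $u$, it tosses a coin $b$ and runs $\mathsf{post}(\mathit{go}_u^b)\cdot\mathsf{wait}(\mathit{end}_u^b)\cdot\mathsf{post}(\mathit{go}_u^{1-b})\cdot\mathsf{wait}(\mathit{end}_u^{1-b})$.
3. For each gate $u$, in topological order, it *starts* $u$ by posting both $\mathit{go}$ signals, and waits for both $\mathit{end}$ signals.

This program computes correctly under every schedule.

**Lemma 4.4.** *In every run, all threads terminate, the value of each key input is its coin, and the value of each gate is the NAND of the values of its sources.*

Let the secret $x$ consist of the values of the secret inputs.

**Lemma 4.5.** *Under a $\theta$-noisy scheduler, $\Pr[x=a]\le(1+\theta)^{-|x|}$ for every $a$.*

**Concluding Theorem 1.1.** The program never aborts, and $x$ is fixed before any coin is tossed. This gives (S1) and the independence of $x$ and $\kappa$. Given $\kappa$, the log can vary only on the channels $\mathit{out}_u$. There, the observer first reads from $u^b$ exactly when $u$ has value $b$. Let $\Lambda(\kappa,y)$ be the instance in which these receives are prescribed by $y$; no $\omega$ is needed. Lemma 4.4 gives (S2) and (S3). Exchanging the two messages of the last observer gives (S4).

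Let $C$ compute $H$. Since $1+\theta\ge2^\theta$, Lemma 4.5 gives $\Pr[x=a]\le2^{-\theta B\lambda^2}\le2^{-3B\lambda}$ for $\lambda\ge3/\theta$. The program has $O(B|C|)$ events, so $n\le B\lambda^d$ for large $\lambda$, where $d$ depends only on $H$. Choose $B=\lambda^c$ with an integer $c\ge d/\epsilon$. Then $n^{1-\epsilon}\le B$, and Lemma 4.2 proves Theorem 1.1.

For $\theta=1$, Lemma 4.5 says that $x$ is uniform. Lemma 4.3 thus proves Theorem 1.3 for this shape.

**Remark 1.** The proof of Theorem 1.1 also applies to shared memory with mutexes and one-shot signals, when logs contain reads-from but not the order of lock acquisitions. Replace $\mathit{out}_u$ by a register that $u^b$ writes while holding $L_u$ and that the master reads at the end.

### 4.3 Hardness with 3 Threads and 7 Channels

**Overview.** With three threads, blocked threads can no longer store the circuit's values. We store them in the order of messages, as in Section 1.1. We first evaluate circuits on an abstract machine with two instructions, and then implement that machine with channels.

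**The hidden-bit machine.** A triple of bits is *mixed* if its bits are not all equal. A *controller*, which may toss coins, adaptively issues the following instructions.

- $\mathsf{triple}$ creates three hidden bits that form a mixed triple, and returns nothing.
- $\mathsf{compare}(u,v)$ returns $u\oplus v$, for distinct hidden bits $u$ and $v$.

A *fresh bit* is the first bit of a new triple. A *literal* is a hidden bit or its negation. The controller can also compare literals, by flipping the answer as needed.

**Evaluating a circuit.** The controller handles the $B$ copies of $C$ one after another. For each copy it first creates a fresh bit $z$. The *value* of a literal $u$ is $u\oplus z$, so $z$ and $\neg z$ serve as the constants 0 and 1. It then creates a fresh bit for each secret input, and their values form the secret of this copy. Next it tosses the key of this copy, and represents the key bits by constants.

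To *test* three literals, the controller creates a triple and compares its bits with the three literals in order. The test *passes* if the three answers are equal. In that case the literals are mixed.

An *attempt* creates six fresh bits $a,b,c_{00},c_{01},c_{10},c_{11}$. For all $i,j\in\{0,1\}$ it tests
$$(a\oplus i,\ b\oplus j,\ c_{ij}),\qquad(a\oplus i,\ 0,\ c_{ij}),\qquad(b\oplus j,\ 0,\ c_{ij}).$$
The attempt *succeeds* if all twelve tests pass.

Gates are processed in topological order. For a gate whose inputs are represented by $u$ and $v$, the controller makes attempts until one succeeds, and aborts after $\lambda$ failures. It then obtains $i=\mathsf{compare}(u,a)$ and $j=\mathsf{compare}(v,b)$, and represents the gate by $c_{ij}$. After the last gate, it compares each output with $z$. We call these last answers the *output answers*.

**Lemma 4.6.** *(i) Whichever mixed triples are created, the output answers equal $C^B(\kappa,x)$ unless the controller aborts. (ii) If the triples are independent and uniform, then $x$ is uniform and independent of $\kappa$, and an abort has negligible probability. Moreover, the sequence of non-output answers is efficiently samplable and independent of $(x,\kappa)$.*

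**Rounds.** The program has threads $\tau_1,\tau_2,\tau_3$, a lock $\ell$, control channels $e_{12},e_{23},e_{31}$ of capacity 1, and unbounded data channels $d_1,d_2,d_3$. Thread $\tau_1$ runs the controller. In each *round* it announces a plan $\pi$, taken from a finite set, which specifies a *body* $\pi_i$ for each thread:
$$\begin{aligned}
\tau_1:&\ \ \mathsf{acq}(\ell)\cdot\mathsf{snd}(e_{12},\pi)\cdot\mathsf{rcv}(e_{31})\cdot\mathsf{rel}(\ell)\cdot\mathsf{acq}(\ell)\cdot\pi_1\cdot\mathsf{rel}(\ell)\cdot\mathsf{rcv}(e_{31})\\
\tau_2:&\ \ \mathsf{rcv}(e_{12},\pi)\cdot\mathsf{snd}(e_{23},\pi)\cdot\mathsf{acq}(\ell)\cdot\pi_2\cdot\mathsf{rel}(\ell)\cdot\mathsf{snd}(e_{23})\\
\tau_3:&\ \ \mathsf{rcv}(e_{23},\pi)\cdot\mathsf{snd}(e_{31})\cdot\mathsf{acq}(\ell)\cdot\pi_3\cdot\mathsf{rel}(\ell)\cdot\mathsf{rcv}(e_{23})\cdot\mathsf{snd}(e_{31})
\end{aligned}$$
When the controller finishes or aborts, $\tau_1$ sends a stop message, which $\tau_2$ forwards to $\tau_3$.

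**Cells.** Between rounds, each data channel holds a sequence of *cells*. A cell consists of two consecutive messages with values 0 and 1, and its *content* is the value of the first. Each hidden bit $u$ has a cell with content $u\oplus\mathsf{mask}(u)$. Thread $\tau_1$ knows the mask and the position of this cell. There are three kinds of plans.

- **Create.** For each $i$, with indices modulo 3, thread $\tau_i$ sends 0 on $d_i$ and thread $\tau_{i+1}$ sends 1 on $d_i$. The contents of the three new cells are new hidden bits, with mask 0.
- **Move.** Threads $\tau_1$ and $\tau_2$ each receive once from a source channel, and then send 0 and 1, respectively, on a target channel. This transfers the bit $u$ at the head of the source to the end of the target, which may be the same channel. If $\tau_1$ receives $o$, it replaces $\mathsf{mask}(u)$ by $\mathsf{mask}(u)\oplus o$. A move with no target discards the bit.
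- **Double move.** The bits at the heads of two different channels are moved in the same round, each to the end of its own channel.

The instruction $\mathsf{triple}$ is one create round. For $\mathsf{compare}(u,v)$, thread $\tau_1$ uses moves to bring $u$ and $v$ to the heads of different channels. It then performs a double move and returns $\mathsf{mask}(u)\oplus\mathsf{mask}(v)$, using the new masks. Between two copies of $C$, it discards all bits.

The *pad* of a move or a double move is the first value that $\tau_1$ receives in its body.

**Lemma 4.7.** *(i) In every run, all threads terminate and rounds do not overlap. Every created triple is mixed, and every comparison returns the correct answer. (ii) Under an unbiased scheduler, the triples, pads and coins are independent and uniform.*

**Concluding Theorem 1.2.** Let $\omega$ consist of the non-output answers and the pads. Given $\kappa$, $y$ and $\omega$, we can trace $\tau_1$, using $y$ for the output answers. Indeed, in a double move, the old masks, the pad and the answer determine the second value that $\tau_1$ receives. From each cell, $\tau_2$ receives the other message, and the sender of each message is known. This defines an instance $\Lambda(\kappa,y,\omega)$ in which every thread follows its code.

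Property (S1) holds by construction, and Lemmas 4.6 and 4.7 give (S2). A concretization of $\Lambda(\kappa,y,\omega)$ is a run with output answers $y$, so part (i) of the two lemmas gives (S3). Flipping the last answer only exchanges the two messages of the second cell in the last double move, which gives (S4).

Each copy of $C$ uses $O(\lambda|C|)$ hidden bits and instructions, and each comparison takes $O(\lambda|C|)$ rounds. Hence $n=O(B\lambda^2|C|^2)$. We let $C$ compute $H$, choose $B$ as in Section 4.2, and apply Lemma 4.2. The log determines the events of each round, and a round has at most $18+8=26$ events. This proves Theorem 1.2. Lemma 4.3 proves the remaining case of Theorem 1.3.

## 5 Other Related Work

**Consistency testing.** Worst-case lower bounds are known for sequential consistency [10], weak memory [7, 12] and channels [29]. Netzer and Miller [24] prove event-ordering problems hard using programs in which the schedule guesses a satisfying assignment. In such reductions, only a rare schedule needs to behave as intended. Our programs must produce a hard log on almost every run. The overlapping locks of Section 4.2 recall those with which Kahlon et al. [18] simulate rendezvous. Yu et al. [32] apply cryptographic assumptions to a different part of testing, the generation of inputs.

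**Record and replay.** Netzer and Miller [25] reduce logging by tracing only racing messages. ODR [3], PRES [26] and CLAP [15] record less and search offline. Theorems 1.1 and 1.2 limit this trade-off for arbitrary encodings and arbitrary efficient searches. Our schedulers are modeled on stochastic schedulers [2] and semi-random sources [28].

**Secure computation.** Storing a bit in the order of two tokens comes from card-based cryptography [6], and Crépeau and Kilian [8] use cards to generate objects that no player knows. Our gates in Section 4.3 follow circuit randomization [5] and one-time truth tables [17]. Preparing a gate by repeated trials before it touches the data is familiar from linear-optical quantum computing [20]. In our setting, the scheduler is the only source of hidden randomness, and the log must force correctness in every one of its concretizations.

**Linearizability monitoring.** Queue histories with distinct values can be monitored in $O(n\log n)$ time [1, 21]. These monitors check the specification of an unbounded queue. Theorem 1.5 also enforces a capacity.

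## 6 Conclusion

Randomly scheduled channel programs with hard logs exist exactly when one-way functions do. In that case, efficient replay of some programs requires almost as many bits as the schedule itself, and separating timestamps are one way to supply them. We have not determined whether a constant number of threads suffices under all noisy schedulers, or whether the lower bound can be raised to $\Omega(n)$ bits from one-way functions alone. Programs that use only reads and writes, without locks, are also outside our results.

## References

1. P. A. Abdulla, S. Grahn, B. Jonsson, S. Krishna, O. S. Mishra. Efficient linearizability monitoring. PLDI 2025.
2. D. Alistarh, K. Censor-Hillel, N. Shavit. Are lock-free concurrent algorithms practically wait-free? J. ACM, 2016.
3. G. Altekar, I. Stoica. ODR: Output-deterministic replay for multicore debugging. SOSP 2009.
4. J. Alwen, Y. Dodis, D. Wichs. Leakage-resilient public-key cryptography in the bounded-retrieval model. CRYPTO 2009.
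5. D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO 1991.
6. B. den Boer. More efficient match-making and satisfiability: The five card trick. EUROCRYPT 1989.
7. S. Chakraborty, S. Krishna, U. Mathur, A. Pavlogiannis. How hard is weak-memory testing? POPL 2024.
8. C. Crépeau, J. Kilian. Discreet solitary games. CRYPTO 1993.
9. C. Dürr, M. Hurand. Finding total unimodularity in optimization problems solved by linear programs. Algorithmica, 2011.
10. P. B. Gibbons, E. Korach. Testing shared memories. SIAM J. Comput., 1997.
11. O. Goldreich. *Foundations of Cryptography, Volume 1.* Cambridge University Press, 2001.
12. R. Govind, S. Krishna, S. Sil, B. Srivathsan. Complexity of consistency testing for the release-acquire semantics. arXiv:2604.09589, 2026.
13. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
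14. M. Herlihy, J. Wing. Linearizability: A correctness condition for concurrent objects. TOPLAS, 1990.
15. J. Huang, C. Zhang, J. Dolby. CLAP: Recording local executions to reproduce concurrency failures. PLDI 2013.
16. R. Impagliazzo. A personal view of average-case complexity. Structure in Complexity Theory, 1995.
17. Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. TCC 2013.
18. V. Kahlon, F. Ivančić, A. Gupta. Reasoning about threads communicating via locks. CAV 2005.
19. J. Katz, V. Vaikuntanathan. Signature schemes with bounded leakage resilience. ASIACRYPT 2009.
20. E. Knill, R. Laflamme, G. J. Milburn. A scheme for efficient quantum computation with linear optics. Nature, 2001.
21. Z. H. Lee, U. Mathur. Efficient decrease-and-conquer linearizability monitoring. OOPSLA 2025.
22. M. Naor. Bit commitment using pseudorandomness. J. Cryptology, 1991.
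23. M. Naor, M. Yung. Universal one-way hash functions and their cryptographic applications. STOC 1989.
24. R. Netzer, B. Miller. On the complexity of event ordering for shared-memory parallel program executions. ICPP 1990.
25. R. Netzer, B. Miller. Optimal tracing and replay for debugging message-passing parallel programs. Supercomputing 1992.
26. S. Park et al. PRES: Probabilistic replay with execution sketching on multiprocessors. SOSP 2009.
27. J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.
28. M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. JCSS, 1986.
29. Z. Shi, L. Møldrup, U. Mathur, A. Pavlogiannis. The complexity of testing message-passing concurrency. POPL 2026. arXiv:2505.05162.
30. B. Simons. Multiprocessor scheduling of unit-time jobs with arbitrary release times and deadlines. SIAM J. Comput., 1983.
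31. M. Sulzmann, K. Stadtmüller. Two-phase dynamic analysis of message-passing Go programs based on vector clocks. PPDP 2018.
32. P. Yu, C. Tan, N. Wu, A. Donaldson. Complexity theory of randomised testing. arXiv:2607.11811, 2026.
33. R. Zennou et al. Boosting sequential consistency checking using saturation. ATVA 2020.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

**Concretization ⇒ placements.** Fix a channel. Round the time of each of its events down to the nearest endpoint of one of its windows. Times stay in their windows and remain non-decreasing. Number the messages in the order of their sends, and let $(s_i,r_i)$ be the ranks of the two times of message $i$. Unreceived messages come last and have $r_i=T$.

Clearly $s_i\le r_i$, and FIFO order gives (P1). The $(i+k)$-th send follows the $i$-th receive, so $r_i\le s_{i+k}$. Among any $k+1$ messages, the first and last indices differ by at least $k$. This gives (P2).

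**Placements ⇒ concretization.** Number the messages of a channel along the chain. Applying (P2) to $k+1$ consecutive messages gives $r_i\le s_{i+k}$. Sort the events by time, and break ties by the order $\mathsf{snd}_1,\mathsf{rcv}_1,\mathsf{snd}_2,\mathsf{rcv}_2,\dots$. Sends and receives then appear in the same order, and $\mathsf{rcv}_i$ lies between $\mathsf{snd}_i$ and $\mathsf{snd}_{i+k}$. Dummy receives come last, and we delete them. The result is an execution of this channel with the required $\mathsf{rf}$.

Convert ranks back to times and merge the channels by time, keeping the order within each channel. The timestamps are separating, so the merged sequence respects $\mathsf{po}$. ∎

### A.2 Proof of Lemma 3.2

If $(s,r)\in D$, $s'>s$ and $r'<r$, then $(s',r')\in D^\circ$. Hence $\Gamma$ has no two incomparable points. Its points satisfy $s\le r$, because all points with $r<s$ lie in $D^\circ$.

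Take a placement. None of its points $(s_j,r_j)$ lies in $D^\circ$. Indeed, $s_j\le r_j$, and the inequalities $s_j>b_i\ge s_i$ and $r_j<c_i\le r_i$ would contradict (P1).

Walk from $(s_j,r_j)$ to the corner $(b_j,c_j)\in D$ by unit steps that increase $s$ or decrease $r$. The walk stays in $R_j$. Let $(s_j',r_j')$ be its first point in $D$. The walk does not start in $D^\circ$, and a point one step before a point of $D^\circ$ already lies in $D$. Hence $(s'_j,r'_j)\in\Gamma$.

The new points satisfy (P1) because $\Gamma$ is a chain. They satisfy (P2) because $s_j'\ge s_j$ and $r_j'\le r_j$ for all $j$. ∎

### A.3 Proof of Lemma 3.3

A placement on $\Gamma$ assigns each message $i$ a position in $J_i$, subject only to (P2). This condition says that $[p,q]$ receives at most $k$ messages whenever $s(q)<r(p)$.

Given a placement, let $z_q$ count the messages at positions at most $q$. All constraints hold.

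Given an integer solution, create $z_p-z_{p-1}\ge0$ slots at each position $p$. For any set of messages, the union of their intervals splits into disjoint maximal intervals. Each of these has at least as many slots as it contains intervals $J_i$. By Hall's theorem, the messages can be matched to distinct slots within their intervals. The upper constraints then give (P2). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Aborts have negligible probability. Suppose that the run does not abort and the scheme succeeds. By (S3), the replayer outputs a run whose secret $x'$ satisfies $H_{\kappa_j}(x_j')=H_{\kappa_j}(x_j)$ for all $j$. We bound the probability of two cases.

**The case $x'=x$.** Fix a string $h$ of at most $B$ bits and a string $y$ of $B\lambda$ bits. By (S2), the output of the replayer on $\Lambda(\kappa,y,\omega)$ and $h$ is independent of $x$. It is therefore a run with secret $x$ with probability at most $2^{-3B\lambda}$. A union bound over $h$ and $y$ bounds the probability of this case by $2^{B+1}\cdot2^{B\lambda}\cdot2^{-3B\lambda}$, which is negligible.

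**The case $x'\ne x$.** Let $\delta$ be the probability of this case. We attack $H$ as follows. Pick $j\in\{1,\dots,B\}$ uniformly, and simulate the program and the scheduler until $\kappa_j$ is about to be tossed. Output $x_j$, which is available by (S1). Use the challenge key as $\kappa_j$ and finish the run. Then apply the recorder and the replayer, and output $x_j'$.

The simulation has the correct distribution for every $j$. The attack thus finds a collision with probability at least $\delta/B$. By Fact 2, $\delta$ is negligible. ∎

### B.2 Proof of Lemma 4.3

Let $w=\mathsf{PRG}(s)\oplus b\kappa$. By (S2) and (S4), the original log is distributed as $\Lambda(\kappa,(w,b),\omega)$, and the mutated log as $\Lambda(\kappa,(w,1-b),\omega)$.

**Inconsistency.** Suppose that the mutated log shows no abort and is consistent. By (S3), $w=\mathsf{PRG}(s')\oplus(1-b)\kappa$ for some $s'$. Hence $\kappa=\mathsf{PRG}(s)\oplus\mathsf{PRG}(s')$. At most $2^{2\lambda}$ of the $2^{3\lambda}$ keys have this form.

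**Indistinguishability.** Both logs are efficiently computable from $\mathsf{PRG}(s)$ and the independent variables $\kappa$, $b$ and $\omega$. By Fact 3, replacing $\mathsf{PRG}(s)$ with a uniform string changes each distribution indistinguishably. After this replacement, $b$ is uniform and independent of $(\kappa,w,\omega)$. The two distributions are then equal. ∎

### B.3 Proof of Lemma 4.4

**Termination.** Consider the final state of a run, and call a thread *stuck* if it has not terminated. Posts and releases never block, so no thread is in the middle of a pass. No thread is stuck at a send on an output channel, since the observer would then be enabled.

Suppose that some node has a stuck thread. Let $u$ be the first such node in the master's order. No gate after $u$ has been started.

Let $p$ be a port fed by $u$. Its gate has not been started, so no thread other than $p^b$ has accessed $G_p^b$. The first thread of $p$ to acquire $E_p$ therefore finds $M_p$ and its guard lock free, and releases $E_p$. It follows that $\mathit{in}_p^b$ has been posted whenever $\mathit{start}_p^b$ has. Hence no thread is stuck while holding $L_u$, and none is stuck at $\mathsf{acq}(L_u)$.

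If $u$ is an input, both of its threads therefore terminate, one after the other in the case of a key input. So $u$ is a gate. It has been started, $\mathit{free}_X^1$ has been posted, and each stuck thread of $u$ is stuck at a pass. Two implications follow.

- If $u^1$ is stuck, then $X^1$ holds $G_X^1$. Thread $X^1$ can then only be stuck at its pass, so $Y^1$ holds $G_Y^1$ and waits for $\mathit{free}_Y^1$. Hence $u^0$ is stuck.
- If $u^0$ is stuck, then $X^0$ or $Y^0$ holds its guard lock and waits for its $\mathit{free}$ signal. Hence $u^1$ is stuck.

Thus both threads of $u$ are stuck. Then $X^1$, $Y^1$ and one of $X^0,Y^0$ all hold their guard locks. This is impossible, since $p^b$ holds $G_p^b$ only while it holds $M_p$.

All node threads therefore terminate, and so do the master and the observers. In particular, all signals have been posted. No thread of a port $Y$ can be stuck while holding $M_Y$, so both threads of $Y$ terminate. Then $G_Y^1$ is free, and the same argument applies to $X$.

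**Values.** For a key input with coin $b$, thread $u^b$ finishes before $u^{1-b}$ begins. Its value is thus $b$.

Let a port $p$ be fed by a node $v$ of value $b$. We claim that $p^b$ holds $G_p^b$ when the gate of $p$ is started. Thread $v^b$ keeps $L_v$ until $p^b$ has acquired $E_p$, so $p^b$ acquires $E_p$ before $p^{1-b}$ does. When the gate is started, $v^{1-b}$ has finished, so $p^{1-b}$ has acquired $E_p$ too. Hence $p^b$ has released $E_p$, and has acquired $G_p^b$ before doing so. It still holds $G_p^b$, because $\mathit{free}_p^b$ has not yet been posted. This proves the claim.

Now consider a gate $u$.

- Suppose that a port $p$ of $u$ is fed the value 0. Then $u^0$ passes $G_p^0$ only after $\mathit{free}_p^0$ is posted. Thread $u^1$ posts this signal after acquiring $L_u$, so $u$ has value 1.
- Suppose that both ports are fed the value 1. Then $u^1$ passes $G_X^1$ only after $X^1$ has passed $G_Y^1$. That pass follows $\mathit{free}_X^1$, and hence follows the start of $u$. It therefore also follows the posting of $\mathit{free}_Y^1$. Thread $u^0$ posts this signal after acquiring $L_u$, so $u$ has value 0. ∎

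### B.4 Proof of Lemma 4.5

Call a secret input $u$ *decided* once $L_u$ has been acquired. Until then, both of its threads are enabled and about to send on $L_u$. Let $Z=(1+\theta)^j$ if exactly $j$ secret inputs are decided and all of them agree with $a$. Let $Z=0$ otherwise.

Condition on the run so far. For each undecided $u$, let $\alpha_u$ and $\beta_u$ be the probabilities that the next step decides $u$ in agreement and in disagreement with $a$. The scheduler is $\theta$-noisy, so $\beta_u\ge\theta\alpha_u$. The expected next value of $Z$ is
$$Z\cdot\Big(1+\sum_u(\theta\alpha_u-\beta_u)\Big)\le Z.$$
Initially $Z=1$, and runs have bounded length. At the end of the run we get $(1+\theta)^{|x|}\Pr[x=a]=\mathbb E[Z]\le1$. ∎

### B.5 Proof of Lemma 4.6

Complementing all bits changes no answer, and it preserves the uniform distribution on mixed triples. After fixing the triple that contains $z$, we may therefore identify literals with their values.

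**Part (i).** The triples $(\alpha,\beta,\gamma)$, $(\alpha,0,\gamma)$ and $(\beta,0,\gamma)$ are all mixed iff $\gamma=\mathrm{NAND}(\alpha,\beta)$. Indeed, if $\alpha=\beta=1$, the first triple forces $\gamma=0$. Otherwise the second or third forces $\gamma=1$. In both cases the forced value makes all three mixed.

A successful attempt thus has $c_{ij}=\mathrm{NAND}(a\oplus i,b\oplus j)$ for all $i,j$. For $i=u\oplus a$ and $j=v\oplus b$, this equals $\mathrm{NAND}(u,v)$. Induction over the gates proves (i).

**Part (ii).** Fresh bits are uniform and independent, so $x$ is uniform and independent of the coins. Condition on $(x,\kappa)$ and on all answers before some attempt. The attempt involves only new triples and the constant 0. Its answers therefore follow a fixed distribution, which we can sample.

Given the six fresh bits, the twelve tests are independent. A test on mixed literals returns each of 000 and 111 with probability $1/6$, and a test on equal literals returns neither. Exactly four of the 64 assignments make all twelve triples mixed, one for each value of $(a,b)$. Hence an attempt succeeds with probability $\eta=3^{-12}/16$. The controller aborts with probability at most $B|C|(1-\eta)^\lambda$, which is negligible.

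Every successful sequence of answers has the same probability $6^{-12}$ under each of these four assignments. Given such a sequence, $(a,b)$ is still uniform. The values $u$ and $v$ are fixed by $(x,\kappa)$, so the two answers $(i,j)$ are uniform as well.

Thus, at each stage, the non-output answers follow a samplable distribution that does not depend on $(x,\kappa)$. ∎

### B.6 Proof of Lemma 4.7

**Part (i).** The last receive of $\tau_1$ in a round follows all other events of that round, and precedes all events of the next. So rounds do not overlap. When $\tau_1$ first releases $\ell$ in a round, the plan has reached both other threads, and neither could have acquired $\ell$. At that moment all three threads are about to acquire $\ell$.

The bodies then run one at a time, in some order. They never block, because each source holds a cell and the data channels are unbounded. Hence every round completes, and all threads terminate.

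In a create round, the new cell on $d_i$ has content 0 iff the body of $\tau_i$ precedes that of $\tau_{i+1}$. This maps the six orders of the bodies bijectively to the six mixed triples.

In a move, let $\rho=0$ if the body of $\tau_1$ precedes that of $\tau_2$, and $\rho=1$ otherwise. If the old content is $\gamma=u\oplus\mathsf{mask}(u)$, then $\tau_1$ receives $o=\gamma\oplus\rho$. The new content is
$$\rho=\gamma\oplus o=u\oplus(\mathsf{mask}(u)\oplus o),$$
so the new mask is correct. After a double move, both cells have content $\rho$. Hence $\mathsf{mask}(u)\oplus\mathsf{mask}(v)=u\oplus v$.

**Part (ii).** Condition on the entire run before a round. From the first release by $\tau_1$ onwards, whenever $\ell$ is free, all threads that have not yet run their bodies are enabled and about to send on $\ell$. An unbiased scheduler picks them with equal probabilities. The order of the three bodies is therefore uniform.

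In a create round, this makes the triple uniform. In any other round it makes $\rho$ uniform, and with it the pad $\gamma\oplus\rho$. Thus each triple, pad and coin is uniform given all earlier ones, and so they are independent. ∎
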